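# From one geometric series to heat kernels on graphs: a short proof of scalable Laplacian masking

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Choromanski et al. (2022) that low-rank attention with a Laplacian heat-kernel mask can be computed in nearly linear time. Existing proofs rest on a rational approximation theorem of Saff, Schönhage and Varga and on a fast Laplacian solver. We replace the approximation theorem by one explicit geometric series, whose error is bounded by two comparisons of Taylor coefficients. We also prove the solver guarantee directly. Beyond elementary linear algebra and probability, we use only the Golden–Thompson inequality. The proof covers both Laplacians in the original statement, with arbitrary positive edge weights.

## 1 Introduction & Related Work

A mask lets a Transformer use the geometry of its input. For tokens placed on a graph, a natural mask is the *heat kernel* $\exp(-\lambda A)$, where $A$ is a Laplacian. This matrix is dense even for sparse connected graphs. Nevertheless, Choromanski et al. (2022, Theorem 4.1, "scalable Laplacian-GDK masking") show that it can be combined with low-rank attention in time nearly linear in the size of the graph.

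Their proof reduces attention to products $\exp(-\lambda A)x$ and then quotes Orecchia, Sachdeva and Vishnoi (2012, Theorem 1.2). The difficulty lies in that quoted result. It uses (1) the approximation of $e^{-x}$ by rational functions with one real pole (Saff et al., 1975), (2) an error analysis of the Lanczos method with inexact solves, and (3) the solver of Spielman and Teng (2014).

The question addressed here is: *How much of this machinery does heat-kernel masking need?*

Some of it has already been removed. Sachdeva and Vishnoi (2013a, Secs. 4.2 and 6.5) avoid Lanczos by evaluating the rational function directly. They construct it with Legendre and Laguerre polynomials, and then have to bound and compute its coefficients. Kyng and Sachdeva (2016) give a much simpler solver, analyzed through a matrix martingale inequality that rests on Lieb's concavity theorem (see also Tropp, 2019). These two works together form the simplest earlier proof known to us. Recent work on real-pole approximation (Güttel and Shao, 2026; Xue and Zhang, 2026) pursues finer guarantees than the masking theorem requires.

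This paper contributes the following.

1. In Sec. 3.1 we give **a closed-form approximant with an elementary proof**. It needs no orthogonal polynomials, integrals or complex analysis, and its coefficient bound can be read off the formula. This is the main simplification, and we have not seen the construction elsewhere.
2. In Sec. 3.2 we analyze the Kyng–Sachdeva elimination using **one short consequence of Golden–Thompson**, with no appeal to Lieb's theorem or a general martingale inequality. The algorithm is theirs, and only the concentration argument is shortened.
3. In Sec. 4 we deduce the theorem and repair a gap in the original treatment of the normalized Laplacian.

The cost of the simplification is a larger power of the logarithm of the inverse accuracy, a factor that the theorem suppresses. Complete proofs appear in the Appendix.

## 2 Preliminaries

Let $G$ be an undirected loopless graph on $L$ tokens, with edge set $E$ and positive edge weights. Put $s=|E|+L$. Let $D$ be the diagonal matrix of weighted degrees and $\Delta=D-\mathrm{Adj}(G)$ the Laplacian. Whenever $D^{-1}$ occurs, $G$ has no isolated vertices.

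We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\odot$ for the entrywise product. Running times count operations on real numbers.

**Definition 2.1 (masked low-rank attention).** Given query and key features $Q',K'\in\mathbb R^{L\times m}$, values $V\in\mathbb R^{L\times d}$ and a mask $M\in\mathbb R^{L\times L}$, the output is
$$
\mathrm{diag}(\mathcal A\mathbf 1)^{-1}\mathcal AV,\qquad \mathcal A=M\odot(Q'K'^{\top}).
$$

Since $\mathcal A_{ij}=\sum_a Q'_{ia}M_{ij}K'_{ja}$, every vector $z$ satisfies
$$
\mathcal Az=\sum_{a=1}^m Q'_{:a}\odot M(K'_{:a}\odot z). \tag{1}
$$
Take $z$ to be $\mathbf 1$ and each column of $V$. The output then costs $m(d+1)$ products with $M$ and $O(Lmd)$ further operations. This standard identity proves the Tractable Mask Lemma of Choromanski et al.

**Definition 2.2 (accuracy).** For $0<\delta\le1$, a *$\delta$-product* of $M$ and $x$ is a vector $u$ with $\|u-Mx\|\le\delta\|x\|$. The notation $\tilde O$ hides powers of $\log(2L/\delta)$.

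As in the original proof, computing heat-kernel attention means evaluating (1) with $\delta$-products. For example, if all entries of $Q',K',V$ lie in $[-1,1]$, every numerator and denominator is obtained to within $m\sqrt L\,\delta$.

Our one external tool is the **Golden–Thompson inequality** (see Bhatia, 1997, Ch. IX): for real symmetric matrices $U$ and $X$,
$$
\operatorname{tr}e^{U+X}\le\operatorname{tr}(e^Ue^X).
$$

## 3 A geometric series does the job

### 3.1 From exponentials to resolvents

Fix an integer $k\ge1$ and put $n=2k^2$. Define the polynomials
$$
q(y)=\sum_{j=0}^{k}\frac{n^j}{j!}(1-y)^jy^{n-j},
\qquad
p(y)=y^n\sum_{i=0}^{k-1}\bigl(1-q(y)\bigr)^i. \tag{2}
$$

**Lemma 3.1 (Geometric Series Lemma).** *For every $x\ge0$,*
$$
\left|\,p\!\left(\frac1{1+x/n}\right)-e^{-x}\right|\le 2^{1-k}.
$$
*The degree of $p$ is at most $g=nk$, and the absolute values of its coefficients sum to at most $e^{3g}$.*

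The construction combines two familiar approximations of $e^{-x}$. The first is $1/S(x)$, where $S(x)=\sum_{j\le k}x^j/j!$. It has error at most $2^{-k}$ on the whole half-line (Cody et al., 1969), but its complex poles do not give Laplacian systems. The second is $y^n$ with $y=(1+x/n)^{-1}$. It gives Laplacian systems, but converges slowly.

We use the second as a preconditioner for the first. The product $y^nS(x)$ is exactly $q(y)$, and $p$ is the geometric series for $y^n/q=1/S$, cut off after $k$ terms. Where this series converges slowly, $1/S$ is already negligible.

### 3.2 From resolvents to random elimination

Some form of linear solver is to be expected, because inversion also reduces to exponentiation (Sachdeva and Vishnoi, 2013b).

Let $B$ be a positive diagonal matrix, let $t>0$, and put $H=B+t\Delta$. Multiply the weights of $G$ by $t$, add a vertex $0$, and join each token $a$ to $0$ with weight $B_{aa}$. This *grounded graph* is connected and has $s$ edges. Let $e_1,\dots,e_L$ be the standard basis of $\mathbb R^L$, and set
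$$
e_0=0,\qquad J_{ab}=(e_a-e_b)(e_a-e_b)^\top .
$$
The *matrix of an edge* $ab$ of weight $w$ is $wJ_{ab}$. The edge matrices of the grounded graph sum to $H$.

The following algorithm is that of Kyng and Sachdeva (2016), except that we run through the incident edges where they draw one uniformly.

> **Algorithm 1: Random elimination**
>
> **Input:** the grounded graph and an integer $\rho\ge1$.
>
> Split every edge into $\rho$ parallel edges, each with a $1/\rho$ share of its weight. Then repeat $L$ times:
>
> 1. Choose a remaining vertex $v\ne0$ uniformly. Let its edges lead to $a_1,\dots,a_h$ (repetitions allowed), with weights $w_1,\dots,w_h$ of sum $W$.
> 2. If $h>0$, store the term $cc^\top/W$ in factored form, where $c=\sum_iw_i(e_v-e_{a_i})$.
> 3. Delete $v$ and its edges. Independently for each $i$, choose $j$ with probability $w_j/W$ and add an edge $a_ia_j$ of weight $w_iw_j/(w_i+w_j)$. Discard loops.
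>
> **Output:** the sum $P$ of the stored terms.

Each vector $c$ vanishes on previously deleted vertices. Thus $P$ comes with a triangular factorization, and is invertible exactly when $h>0$ at every step. The probabilistic analysis uses only the next estimate.

**Lemma 3.2 (one random step).** *Let $U$ be a fixed symmetric matrix and $X$ a random symmetric matrix with $\|X\|\le1$ and $\mathbb E(X+X^2)\preceq\alpha I$. Then*
$$
\mathbb E\operatorname{tr}e^{U+X}\le(1+\alpha)\operatorname{tr}e^U .
$$

This use of Golden–Thompson goes back to Ahlswede and Winter (2002). We will subtract a variance correction inside $X$, following Oliveira (2009). Tropp (2019) uses corrections of this kind, together with Lieb's theorem, to analyze random elimination.

**Lemma 3.3 (sparse factorization, after Kyng and Sachdeva).** *Let $0<\gamma\le1/2$, $\theta=\lceil2\ln(2(L+1)^4/\gamma)\rceil$ and $\rho=2\theta^2$. With probability at least $1-\gamma$,*
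$$
\tfrac12H\preceq P\preceq\tfrac32H .
$$
*The expected running time of Algorithm 1 and the expected size of its factorization are at most $s\cdot\mathrm{polylog}(L/\gamma)$.*

Iterative refinement turns this into the solver we need.

**Lemma 3.4 (fast resolvents).** *Let $N=B^{-1/2}\Delta B^{-1/2}$ and $0<\eta<1$. There is a randomized algorithm that always returns an $\eta$-product of $(I+tN)^{-1}$ and a given vector, in expected time*
$$
s\cdot\mathrm{polylog}(2L)\cdot\log\frac{2+t\|N\|_F}{\eta}.
$$

## 4 Masking with heat kernels

It remains to evaluate the polynomial (2) at a resolvent.

> **Algorithm 2: A $\delta$-product of $e^{-\lambda N}$ and $x$**
>
> 1. Set $k=\lceil\log_2(4/\delta)\rceil$, $n=2k^2$, $g=nk$ and $\eta=\delta e^{-3g}/(4g)$. Expand (2) as $p(y)=\sum_{j=0}^gp_jy^j$.
> 2. Set $x_0=x$. For $j=1,\dots,g$, let $x_j$ be an $\eta$-product of $(I+\lambda N/n)^{-1}$ and $x_{j-1}$.
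> 3. Return $\sum_jp_jx_j$.

**Theorem 4.1 (Laplacian heat-kernel masking; Choromanski et al., 2022).** *Fix $\lambda>0$, and let $M=\exp(-\lambda A)$ with $A=\Delta$ or $A=\Delta D^{-1}$. For every $0<\delta\le1$, masked low-rank attention can be computed with $\delta$-products in expected time*
$$
\tilde O\bigl((|E|+L)\log(2+\|A\|_F)\,md\bigr).
$$
*The accuracy guarantee holds on every run.*

*With $\log(2+\lambda\|A\|_F)$ in place of $\log(2+\|A\|_F)$, the bound is also uniform in $\lambda$ in two cases:*

- *(i) $A=\Delta$;*
- *(ii) $A=\Delta D^{-1}$, and the ratio $\kappa$ of the largest to the smallest degree is $L^{O(1)}$, as it is in every unweighted graph.*

**The role of $\lambda$.** The original statement treats $\lambda$ as a fixed hyperparameter: the result it quotes, applied to $\lambda A$, gives the factor $\log(2+\lambda\|A\|)$. That result also relies on a randomized solver. The first part of Theorem 4.1 is therefore the original claim in full.

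**The normalized Laplacian.** The original proof asserts that $\Delta D^{-1}$ is symmetric and diagonally dominant. Symmetry already fails on the three-vertex path, where the $(1,2)$ and $(2,1)$ entries are $-1/2$ and $-1$. We handle this matrix by a diagonal similarity in case (ii), and by its Poisson series for fixed $\lambda$ and arbitrary weights. Diagonal rescalings are also treated by Orecchia et al. (2012, Theorem 3.2).

## 5 Further results & an open question

The logarithm of the norm enters only when a computed resolvent is checked. Omitting the check removes it.

**Corollary 5.1.** *In cases (i) and (ii), if failure with probability $\gamma\le1/2$ is allowed, the expected time is $(|E|+L)\,md\cdot\mathrm{polylog}(L/(\delta\gamma))$, independently of $\lambda$ and $\|A\|_F$.*

The other theorem of Choromanski et al. (their Theorem 4.2) also has a brief proof. On an unweighted graph without isolated vertices, run a simple random walk that stops before each step with probability $\beta\in(0,1)$. Give a visit at time $j$ the weight $\lambda^j$, where $0\le\lambda\le1$. Let $\Psi_{ab}$ be the expected total weight of visits to $b$ by a walk started at $a$. Their unnormalized random-walk kernel is $\Psi\Psi^\top$.

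**Theorem 5.2 (random-walk kernels; Choromanski et al., 2022).** *Put $\tau=(1-\beta)\lambda$ and $\Gamma(X)=\sum_{i\ge0}(i+1)X^i$. Let $d_{\min},d_{\max}$ be the extreme degrees. Entrywise, with $+\infty$ allowed on the right,*
$$
\Gamma\!\left(\frac{\tau}{d_{\max}}\mathrm{Adj}(G)\right)\le\Psi\Psi^\top\le\Gamma\!\left(\frac{\tau}{d_{\min}}\mathrm{Adj}(G)\right).
$$

Our polynomial has degree $O(\log^3(2/\delta))$, whereas Saff et al. achieve $O(\log(2/\delta))$. This leaves a question: *Can comparisons of coefficients alone give logarithmic degree?*

## 6 Conclusion

Nearly linear heat-kernel masking follows from identity (1), the geometric series (2), and random elimination controlled by one trace inequality. The parameters were chosen to keep the proof short, and we make no claim about practical speed.

## References

- R. Ahlswede and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.
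- R. Bhatia (1997). *Matrix Analysis*. Springer.
- K. Choromanski, H. Lin, H. Chen, T. Zhang, A. Sehanobish, V. Likhosherstov, J. Parker-Holder, T. Sarlos, A. Weller and T. Weingarten (2022). From block-Toeplitz matrices to differential equations on graphs: towards a general theory for scalable masked Transformers. *ICML*. arXiv:2107.07999.
- W. J. Cody, G. Meinardus and R. S. Varga (1969). Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *J. Approx. Theory* 2.
- S. Güttel and S. Shao (2026). Uniform-in-time rational approximation of the matrix exponential with real poles. arXiv:2607.18018.
- R. Kyng and S. Sachdeva (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*. arXiv:1605.02353.
- R. I. Oliveira (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.
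- L. Orecchia, S. Sachdeva and N. K. Vishnoi (2012). Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. *STOC*. arXiv:1111.1491.
- S. Sachdeva and N. K. Vishnoi (2013a). Approximation theory and the design of fast algorithms. arXiv:1309.4882.
- S. Sachdeva and N. K. Vishnoi (2013b). Matrix inversion is as easy as exponentiation. arXiv:1305.0526.
- E. B. Saff, A. Schönhage and R. S. Varga (1975). Geometric convergence to $e^{-z}$ by rational functions with real poles. *Numer. Math.* 25.
- D. A. Spielman and S.-H. Teng (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35.
- J. A. Tropp (2019). *Matrix Concentration & Computational Linear Algebra*. Caltech CMS Lecture Notes 2019-01.
- F. Xue and T. Zhang (2026). Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential. arXiv:2609.21028.

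## A Appendix

### A.1 Proof of Lemma 3.1

Write $y=(1+x/n)^{-1}$, $S=\sum_{j\le k}x^j/j!\ge1$ and $\varepsilon=1-Se^{-x}\in[0,1)$. Since $n(1-y)=xy$, we have $q=y^nS$. Summing the geometric series gives $p=(1-(1-q)^k)/S$, so
$$
p-e^{-x}=\frac{\varepsilon-(1-q)^k}{S}.
$$
It suffices to bound each term of the numerator by $2^{-k}S$ in absolute value.

For $j>k$, the coefficient of $x^j/j!$ in $e^xS$ is $\sum_{i\le k}\binom ji\ge2^k$. Hence $e^xS\ge2^k(e^x-S)$, that is, $\varepsilon\le2^{-k}S$.

For $j\le k$, the coefficient of $x^j/j!$ in $(1+x/n)^n$ is $\prod_{i<j}(1-i/n)\ge1-k^2/(2n)=3/4$. Hence $\frac34S\le(1+x/n)^n\le e^x$, that is, $-\frac13\le1-q\le\varepsilon$. Therefore
$$
|1-q|^k\le\max(3^{-k},\varepsilon)\le2^{-k}S.
$$

Finally, $\deg q\le n$ gives $\deg p\le nk$. The sum $|\cdot|_1$ of absolute coefficients is subadditive and submultiplicative. Thus $|q|_1\le\sum_j(2n)^j/j!\le e^{2n}$, and $|p|_1\le\sum_{i<k}(1+e^{2n})^i\le e^{3nk}$. ∎

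### A.2 Proof of Lemma 3.2

Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^X\preceq(1+\alpha)I$. Golden–Thompson and $e^U\succeq0$ give
$$
\mathbb E\operatorname{tr}e^{U+X}\le\operatorname{tr}(e^U\,\mathbb Ee^X)\le(1+\alpha)\operatorname{tr}e^U. \qquad ∎
$$

### A.3 Proof of Lemma 3.3

**Cost.** The number of edges never exceeds $\rho s$. When $r$ nonzero vertices remain, the chosen vertex therefore has at most $2\rho s/r$ edges in expectation. Summing over $r$ gives $O(\rho s\log 2L)$ processed edges and stored entries. With linked adjacency lists and binary search for sampling, each costs $O(\log(\rho s))$ operations.

**Every edge stays small.** Define the effective resistance
$$
R(a,b)=(e_a-e_b)^\top H^{-1}(e_a-e_b)=\|H^{-1/2}J_{ab}H^{-1/2}\|.
$$
We recall why it satisfies the triangle inequality. Put $u=H^{-1}(e_b-e_v)$ and $u_0=0$. At each vertex $a$ of the original grounded graph,
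$$
\sum_{a'}w_{aa'}(u_a-u_{a'})=\mathbf 1_{a=b}-\mathbf 1_{a=v}.
$$
For $a\neq0$ this defines $u$, and for $a=0$ it follows because both sides sum to zero over $a$. If $a\ne v$ minimizes $u$, the equation forces all its neighbors to minimize $u$ too. By connectivity, $v$ is a minimizer. Hence
$$
R(a,b)=R(a,v)+R(v,b)-2(u_a-u_v)\le R(a,v)+R(v,b).
$$

Each original edge has $wJ_{ab}\preceq H$. After splitting, every edge therefore satisfies
$$
wR(a,b)\le1/\rho. \tag{3}
$$
New edges inherit (3), because $R(a_i,a_j)\le(1/w_i+1/w_j)/\rho$ and the new weight is $(1/w_i+1/w_j)^{-1}$.

**Every step is unbiased.** Expanding $cc^\top$ gives
$$
\sum_iw_iJ_{va_i}=\frac{cc^\top}{W}+C_v,
\qquad C_v:=\sum_{i<j}\frac{w_iw_j}{W}J_{a_ia_j}. \tag{4}
$$
Set $C_v=0$ if $v$ has no edges. Let $Z_i$ be the matrix of the $i$th new edge and $\bar Z_i$ its mean given the past and $v$. The pair $\{i,j\}$ receives expected weight
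$$
\frac{w_i+w_j}{W}\cdot\frac{w_iw_j}{w_i+w_j}=\frac{w_iw_j}{W},
$$
so $\sum_i\bar Z_i=C_v$.

During the algorithm, let $P$ denote the sum of the stored terms and the current edge matrices. It starts at $H$ and ends at the output. By (4), one step changes it by $\sum_i(Z_i-\bar Z_i)$.

**The total error stays small.** Replace every matrix $X$ above by $H^{-1/2}XH^{-1/2}$. Now $P$ starts at $I$, and (3) says $0\preceq Z_i\preceq I/\rho$. For the analysis, freeze $P$ after the first step at which $\|P-I\|>1/2$. Fix $\sigma\in\{-1,1\}$ and put
$$
\Phi_\sigma=\operatorname{tr}e^{\sigma\theta(P-I)}.
$$
Consider an unfrozen step with $r$ nonzero vertices remaining, and condition on the past. The exponent changes by $X_0+X_1+\dots+X_h$, where
$$
X_0=\tfrac12C_v,\qquad X_i=\sigma\theta(Z_i-\bar Z_i)-\tfrac12\bar Z_i\quad(i\ge1).
$$

First reveal $v$. By (4), $0\preceq C_v\preceq P\preceq\frac32I$. Each edge has two ends, so also $\sum_vC_v\preceq2P\preceq3I$. Thus $\|X_0\|\le1$ and
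$$
\mathbb E(X_0+X_0^2)\preceq\mathbb EC_v\preceq(3/r)I.
$$

Next reveal the $Z_i$, which are independent given $v$, one at a time. We have $\|X_i\|\le(\theta+\frac12)/\rho\le1$. Since $\theta\ge1$, $Z_i^2\preceq Z_i/\rho$ and $\rho=2\theta^2$,
$$
\mathbb EX_i^2=\theta^2\,\mathbb EZ_i^2-(\theta^2-\tfrac14)\bar Z_i^2\preceq\tfrac12\bar Z_i=-\mathbb EX_i .
$$

Apply Lemma 3.2 conditionally, with $\alpha=3/r$ for $X_0$ and $\alpha=0$ for the other increments. The step multiplies the expectation of $\Phi_\sigma$ by at most $1+3/r\le(1+1/r)^3$, and a frozen step leaves it unchanged. Initially $\Phi_\sigma=L$, so the product telescopes to give $\mathbb E\Phi_\sigma\le L(L+1)^3$ at the end.

If freezing ever occurs, then $\Phi_1+\Phi_{-1}\ge e^{\theta/2}$ at the end. By Markov's inequality, this has probability at most $2L(L+1)^3e^{-\theta/2}\le\gamma$. Otherwise the output satisfies $\|P-I\|\le1/2$, which is the claim. ∎

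### A.4 Proof of Lemma 3.4

Let $b$ be the given vector, and put $T=I+tN=B^{-1/2}HB^{-1/2}\succeq I$. Run Algorithm 1 with $\gamma=1/2$, rejecting the trial if $P$ is singular. Starting from $z=0$, iterate
$$
z\leftarrow z+F(b-Tz),\qquad F=\tfrac12B^{1/2}P^{-1}B^{1/2}.
$$
Each iteration takes two sparse triangular solves and $O(s)$ further operations.

On the event of Lemma 3.3, $\frac13T^{-1}\preceq F\preceq T^{-1}$. An iteration multiplies $T^{1/2}(T^{-1}b-z)$ by $I-T^{1/2}FT^{1/2}$, which then has norm at most $2/3$. After $\ell$ iterations,
$$
\|T^{1/2}(T^{-1}b-z)\|\le(2/3)^\ell\|b\|. \tag{5}
$$
As $\|T\|\le1+t\|N\|_F$, a choice of $\ell=O(\log((2+t\|N\|_F)/\eta))$ gives $\|b-Tz\|\le\eta\|b\|$.

Test this last inequality, and start a fresh trial if it fails. The trials are independent and each succeeds with probability at least $1/2$, so the expected total cost is at most twice that of one trial. Since $T\succeq I$, any accepted vector satisfies $\|T^{-1}b-z\|\le\eta\|b\|$. ∎

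### A.5 Proof of Theorem 4.1

By (1), it suffices to bound the cost of one $\delta$-product.

**Algorithm 2.** Let $Y=(I+\lambda N/n)^{-1}$. Since $N\succeq0$, we have $\|Y\|\le1$. Lemma 3.1, applied to the eigenvalues of $\lambda N$, gives $\|p(Y)-e^{-\lambda N}\|\le\delta/2$.

The errors $\xi_j=\|x_j-Y^jx\|$ satisfy $\xi_0=0$ and $\xi_{j+1}\le\xi_j+\eta(\|x\|+\xi_j)$. Since $g\eta\le1$, for $j\le g$ we get
$$
\xi_j\le\bigl((1+\eta)^j-1\bigr)\|x\|\le2g\eta\|x\|.
$$
The output is thus within $e^{3g}\cdot2g\eta\|x\|=\delta\|x\|/2$ of $p(Y)x$, so it is a $\delta$-product.

Expanding $p$ takes $\mathrm{poly}(k)$ operations. Both $g$ and $\log(1/\eta)$ are $O(k^3)$. By Lemma 3.4, the expected total time is $\tilde O(s\log(2+\lambda\|N\|_F))$.

**The case $A=\Delta$.** Take $B=I$, so that $N=A$.

**The case $A=\Delta D^{-1}$ with $\kappa=L^{O(1)}$.** Take $B=D$. Then $A=D^{1/2}ND^{-1/2}$ and $M=D^{1/2}e^{-\lambda N}D^{-1/2}$. Apply Algorithm 2 to $D^{-1/2}x$ with accuracy $\delta/\sqrt\kappa$, and multiply the result by $D^{1/2}$. This gives a $\delta$-product. The time bound follows from $\|N\|_F^2=\operatorname{tr}A^2\le\|A\|_F^2$.

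**The case $A=\Delta D^{-1}$ with fixed $\lambda$ and arbitrary weights.** The matrix $\Pi=I-A$ is column-stochastic, so $\|\Pi^jx\|\le\|x\|_1\le\sqrt L\,\|x\|$. In the series
$$
Mx=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!}\Pi^jx,
$$
the terms with $j\ge\ell$ have total norm at most
$$
2^{-\ell}e^{-\lambda}\sum_{j\ge0}\frac{(2\lambda)^j}{j!}\sqrt L\,\|x\|=2^{-\ell}e^{\lambda}\sqrt L\,\|x\|.
$$
Hence $O(\lambda+\log(2L/\delta))$ terms suffice, at a cost of $O(s)$ each. ∎

### A.6 Proof of Corollary 5.1

All resolvent calls involve the same matrix $H$. Compute one factorization with failure probability $\gamma$, reuse it in every call, and omit the test in Sec. A.4. On the event of Lemma 3.3, inequality (5) and $T\succeq I$ show that $O(\log(2/\eta))$ iterations give an $\eta$-product for every input. The rest of Sec. A.5 is unchanged. ∎

### A.7 Proof of Theorem 5.2

Let $\Theta=D^{-1}\mathrm{Adj}(G)$ be the transition matrix. By linearity of expectation, $\Psi=\sum_j(\tau\Theta)^j$. Therefore
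$$
\Psi\Psi^\top=\sum_{a,b\ge0}\tau^{a+b}\,\Theta^a(\Theta^\top)^b.
$$
Both $\Theta$ and $\Theta^\top$ lie entrywise between $\mathrm{Adj}(G)/d_{\max}$ and $\mathrm{Adj}(G)/d_{\min}$. Products of nonnegative matrices preserve entrywise inequalities, and exactly $i+1$ pairs $(a,b)$ satisfy $a+b=i$. ∎
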